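# The Price of Fault Tolerance in Verifiable Distributed Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

In Verifiable Distributed Differential Privacy (VDDP), introduced by Sun and He, servers add independent, certified noise to secret shares, and a verifier discards every server whose proof fails. The framework allows the result to survive $\theta$ rejected servers, but its instantiation survives none. We determine what surviving them costs. Consider all protocols, linear or not, that are unbiased on every valid sharing. In the high-privacy limit of concentrated DP, their optimal variance overhead over a trusted curator is the squared witness size of the best monotone span program for the access structure, a quantity from quantum query complexity. We evaluate it exactly for $n$ servers, $\theta$ failures and $\tau$ colluders. It equals $t(n-t+1)$ for $t$-out-of-$n$ sharing, and $\big(\frac{n+1}{n+1-2\tau}\big)^2$ when $\theta=\tau$.

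We also give a mechanism with polynomial-size shares that is within a constant factor of this optimum for all thresholds and reuses the sampling circuit of Sun and He. When a third of the servers fail and a third collude, its overhead is a constant, whereas that of replicated sharing is exponential in $n$.

## 1 Introduction

Distributing a differentially private computation over several servers removes the need for a trusted curator. Clients secret-share their data, each server perturbs the sum of its shares, and an analyst combines the outputs [20]. Biswas and Cormode [6] made this process verifiable. Sun and He [21] developed the general VDDP framework and an efficient instantiation, the Verifiable Distributed Discrete Laplace Mechanism (VDDLM).

Verification identifies a cheating server, but it does not replace that server's output. VDDP therefore has two parameters: privacy must hold against $\tau$ colluding servers, and a client's data must count even if $\theta$ of its servers are rejected. VDDLM uses additive sharing, so $\theta=0$, and one failed proof discards the data of every client of that server. Sun and He note that threshold sharing leaves room for $\theta+\tau<n$, but do not examine the resulting error.

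The obvious approaches have large error. Interpolation amplifies the noise on Shamir shares, and replicated sharing sums exponentially many noise terms. The servers cannot coordinate their noise either, because VDDP forces their randomness to be independent in order to stop them from cancelling it. We therefore ask: **how much accuracy must be given up to tolerate $\theta$ failures?** Write
$$a=n-\theta,\qquad h=n-\tau,\qquad g=n-\theta-\tau\ge 1 .$$
Our contributions are as follows.

- We show that, for every access structure, the optimal variance under $\rho$-concentrated DP lies between $W/(e^{2\rho}-1)$ and $W/(2\rho)$, where $\sqrt W$ is the optimal monotone span program witness size. The lower bound allows arbitrary sharings, server functions and decoders. **(Section 3.2)**
- We compute $W$ exactly for all thresholds; in particular, $ah/g^2\le W\le 4ah/g^2$. A lower bound of order $W/\epsilon^2$ holds even for computational DP. Seeds shared between servers reduce the overhead to $O(a/g)$, so the remaining factor is due to independence. **(Sections 3.3–3.5)**
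- We construct a fault-tolerant VDDLM with variance $O(W/\rho)$ and $O((n+\kappa)/g)$ field elements per share, where $\kappa$ is the security parameter. **(Sections 4 and 5)**

### 1.1 Related Work

Table 1 compares the sharing schemes available in this setup.

**Table 1.** Variance overhead over a trusted curator, with independent Gaussian noise at each server and any constant $\eta>0$.

| Sharing | Failures | Overhead | Values per share |
|---|---|---|---|
| Additive [6, 20, 21] | $0$ | $n/h$ | $1$ |
| Replicated | $\theta$ | $\ge\binom n\tau$ | $\binom{n-1}{\tau}$ |
| **Theorem 3.6** | $\theta$ | $W$ (optimal) | at most $2^n$ |
| **Lemma 4.1** | $\theta$ | $\le(4+\eta)W$ | $O((n+\kappa)/g)$ |

Steinke [20] lists accuracy under faults as future work for multi-server DP. Servers that can communicate may secret-share their noise [11], but VDDP has no such round. ViSA [23] derives noise from seeds replicated among three servers and proves an overhead of 3 optimal for noise verified by replication. Hu and Cadambe [15] treat erasures in private multiplication, where the noise is part of the input encoding.

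Threshold cryptography has studied sharing with small *integer* reconstruction coefficients [3, 4, 5]. Integer witnesses in the sense of Definition 2.2 always cost at least $(\theta+1)(\tau+1)$, so constant overhead needs fractional ones. Gaussian matrices are known to be stable erasure codes [8, 12], and Gaussian masks have been used for secret-sharing [22]. Section 4 builds on these ideas and also controls the sensitivity seen by every coalition.

Span programs are due to Karchmer and Wigderson [16], and witness size to Reichardt and Špalek [19]. Reichardt [18] related witness size to quantum query complexity and found optimal programs for exact thresholds, which gives the case $g=1$ of Theorem 3.6. For $g>1$, the order $\sqrt{ah}/g$ is the known quantum complexity of approximate counting [1, 17], and Cornelissen [9] gives a constant-cost program for gapped majority. To our knowledge, the equivalence with private aggregation, the exact formula for $g>1$, and the near-optimal schemes of polynomial size are new.

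## 2 Preliminaries

Table 2 lists the notation. Unmarked norms are Euclidean.

**Table 2.** Notation.

| Notation | Definition |
|---|---|
| $n$, $N$ | numbers of servers and clients; $[n]=\{1,\dots,n\}$ |
| $x_j$, $\mathcal Q(x)$ | bit of client $j$; the count $\sum_jx_j$ |
| $A$, $B$ | sets of accepted and of colluding servers |
| $s_{j,i}$ | share sent by client $j$ to server $i$ |
| $R_i$, $y_i$ | randomness and output of server $i$ |
| $\hat y_A$ | result computed from the outputs of $A$ |
| $F$ | $\sqrt{ah}+\sqrt{\theta\tau}$ |

### 2.1 Differential Privacy

Distributions $P,P'$ are *$(\epsilon,\delta)$-indistinguishable* if $P(E)\le e^\epsilon P'(E)+\delta$ for every event $E$, and symmetrically. Along a chain $P_0,\dots,P_d$ of such pairs,
$$P_d(E)\le e^{\epsilon d}\big(P_0(E)+\delta/\epsilon\big).\tag{1}$$

They are *$\rho$-close* if both Rényi divergences of every order $\alpha>1$ are at most $\rho\alpha$. They are *$(\rho,\delta)$-close* if they have mixture components of weight $1-\delta$ that are $\rho$-close. On neighbouring inputs, these three notions define $(\epsilon,\delta)$-DP, $\rho$-zCDP and $\delta$-approximate $\rho$-zCDP. We use the following facts [7].

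- Closeness is preserved by post-processing, and its parameters add under products.
- $\mathcal N(0,\sigma^2I)$ and $\mathcal N(v,\sigma^2I)$ are $\|v\|^2/(2\sigma^2)$-close.
- $(\epsilon,\delta)$-indistinguishability implies $(\epsilon^2/2,\delta)$-closeness.
- $(\rho,\delta)$-closeness implies $(\rho+2\sqrt{\rho\ln(1/\delta')},\,\delta+\delta')$-indistinguishability for all $\delta'>0$.

We also use the VDDLM sampler, restated in our parameters.

**Lemma 2.1** ([21], Section 4 and Appendix B). *Given $\mu,\delta_0\in(0,1)$, $\xi\in(0,\frac12]$ and $\Delta\in\mathbb N$, the VDDLM circuit outputs $X_+-X_-$, where $X_\pm$ are i.i.d. on an integer interval of length $O(\Delta+\mu^{-1}\log(1/\delta_0))$. Within this interval, their mass function satisfies $e^{(1-\xi)\mu}\le q(z)/q(z+1)\le e^\mu$. For every integer $|z|\le\Delta$, the output and its shift by $z$ are $(\mu|z|,\delta_0)$-indistinguishable.*

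### 2.2 Secret-sharing and Span Programs

An *access structure* consists of nonempty families $\mathcal A,\mathcal B$ of subsets of $[n]$ such that no $A\in\mathcal A$ is contained in any $B\in\mathcal B$. In the *threshold structure*, $\mathcal A$ consists of the sets of size $a$ and $\mathcal B$ of the sets of size $\tau$.

**Definition 2.2.** A *witness system* consists of a Euclidean space $H=H_1\oplus\dots\oplus H_n$ and vectors $u_A,v_B\in H$ such that, for all $A\in\mathcal A$ and $B\in\mathcal B$,
$$u_A\text{ vanishes outside }A,\qquad v_B\text{ vanishes on }B,\qquad\langle u_A,v_B\rangle=1 .$$
Its *cost* is $\max_A\|u_A\|^2\cdot\max_B\|v_B\|^2$. We write $W$ for the infimum of the cost.

This is a monotone span program described by its witnesses, and $\sqrt W$ is the optimal witness size [18, 19]. In secret-sharing terms, $u_A$ reconstructs the secret, and $v_B$ is a sharing of 1 in which $B$ receives only zeros.

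## 3 Accuracy under Fault Tolerance

We first isolate the part of VDDP that determines accuracy. We then characterize the optimal variance and evaluate it for thresholds.

### 3.1 Client-Server-Verifier Setup

Each client $j$ independently samples a sharing $s_j=(s_{j,i})_{i\in[n]}$ from a set of *valid sharings* of its bit. Server $i$ publishes $y_i=f_i\big((s_{j,i})_j,R_i\big)$, where the $R_i$ are independent of one another and of $s$. In VDDP, the verifier's coins enforce this independence. For each $A\in\mathcal A$, the result $\hat y_A$ is a function of $(y_i)_{i\in A}$. All message spaces and functions are arbitrary.

As in [21], the coalition attacking client $j$ contains the verifier, all other clients and a set $B\in\mathcal B$. Its view is
$$\big((s_{j'})_{j'\ne j},\ (s_{j,i},R_i)_{i\in B},\ y_1,\dots,y_n\big).$$
A protocol satisfies a privacy notion if this view does so with respect to $x_j$, for all $j$, all $B$ and all valid sharings of the other clients. Commitments and proofs only enlarge the view, so omitting them is safe for lower bounds.

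**Definition 3.1.** A protocol is *$(\beta,V)$-accurate* if, for every input $x$, all valid sharings $s$ of $x$ and every $A\in\mathcal A$,
$$\big|\mathbb E[\hat y_A\mid s]-\mathcal Q(x)\big|\le\beta,\qquad\operatorname{Var}[\hat y_A\mid s]\le V .$$

The quantifier over $s$ reflects the VDDP threat model. Any number of clients may be malicious, and they may choose any sharings that pass verification. An accurate protocol faces two obstacles.

**Challenge 1.** Reconstruction amplifies noise, and the amplification must be small for every $A$.

**Challenge 2.** The verifier must manage with the outputs of $A$, while the coalition sees all $n$ outputs and knows the noise of $B$. Redundancy therefore helps the attacker.

**Example 3.2.** With shares $x+r$, $x+2r$ and $x+3r$, the last two servers reconstruct by $3y_2-2y_3$, which multiplies the noise variance by 13. If a value is instead copied to $\theta+1$ servers, the verifier may receive a single noisy copy while the coalition averages all of them.

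### 3.2 Characterization of the Optimal Variance

We split the error of an arbitrary protocol into contributions of individual servers. Fix $x$ and work in the space $L^2$ of functions of $(s,R)$. For such a function $Z$, let
$$Z^{(i)}=\mathbb E[Z\mid s,R_1,\dots,R_i]-\mathbb E[Z\mid s,R_1,\dots,R_{i-1}] .$$
The maps $Z\mapsto Z^{(i)}$ are orthogonal projections onto mutually orthogonal subspaces. Let $P_B$ be the orthogonal projection that averages over $(R_i)_{i\in B}$, and put $\zeta_A=\hat y_A-\mathbb E[\hat y_A\mid s]$.

**Lemma 3.3.** *In a $(\beta,V)$-accurate protocol:*

1. *$\zeta_A=\sum_{i\in A}\zeta_A^{(i)}$ and $\sum_i\|\zeta_A^{(i)}\|^2\le V$.*
2. *$(P_B\zeta_A)^{(i)}=P_B\zeta_A^{(i)}$, and this vanishes unless $i\in A\setminus B$.*
3. *$P_B\hat y_A$ is a function of the shares held by $B$ and the outputs of the other servers. This function does not depend on $x$.*

*Proof.* Averaging operators over independent variables commute, and $Z^{(i)}=0$ whenever $Z$ does not depend on $R_i$. This gives (1) and (2). For (3), recompute the outputs of $B$ from its shares with fresh randomness, and take the expectation of the result. ∎

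**Theorem 3.4.** *Fix an access structure, $N\ge1$ and $\rho>0$. Let $V^*$ be the infimum of $V$ over all $(0,V)$-accurate $\rho$-zCDP protocols. Then*
$$\frac{W}{e^{2\rho}-1}\le V^*\le\frac{W}{2\rho}.$$

A trusted curator is the case $n=1$, $\mathcal B=\{\emptyset\}$, where $W=1$. The overhead over a trusted curator thus tends to exactly $W$ as $\rho\to0$.

*Proof.* **Upper bound.** Take a witness system of cost $W'$, scaled so that $\|v_B\|\le1$ and $\|u_A\|^2\le W'$. Let $\mathcal C$ be the orthogonal complement of the span of the $u_A$. The $v_B$ differ by elements of $\mathcal C$, so they have a common projection $o$ onto $\mathcal C^\perp$.

Client $j$ sends $s_j=x_jo+c_j$, where $c_j$ is a centred Gaussian on $\mathcal C$ with covariance $\sigma_0^2I$. Server $i$ receives the $H_i$-component. The servers publish $y=\sum_js_j+e$ with $e\sim\mathcal N(0,\sigma^2I)$. Then
$$\hat y_A=\langle u_A,y\rangle=\mathcal Q(x)+\langle u_A,e\rangle ,$$
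so the protocol is $(0,\sigma^2W')$-accurate.

The run with $x_j=1$ and randomness $(c_j,e)$ gives the same view as the run with $x_j=0$ and randomness $(c_j+o-v_B,\,e+v_B)$. Both shifts have norm at most 1. The protocol is therefore $\big(\frac1{2\sigma_0^2}+\frac1{2\sigma^2}\big)$-zCDP. Let $\sigma_0\to\infty$ and $W'\to W$.

**Lower bound.** Work in $L^2$ under the input $x=0$, where $\zeta_A=\hat y_A$. Fix $B$ and reals $c_A$ with sum 1. By Lemma 3.3(3), $Z=\sum_Ac_AP_B\hat y_A$ is a function of the view of the coalition attacking client 1. Its mean is 0 under $x=0$ and 1 under $x=(1,0,\dots,0)$.

Let $L$ be the likelihood ratio of these two views. The Rényi divergence of order 2 gives $\mathbb E(L-1)^2\le e^{2\rho}-1$. By Cauchy–Schwarz, as in the Hammersley–Chapman–Robbins bound,
$$1=\big(\mathbb E[Z(L-1)]\big)^2\le\|Z\|^2(e^{2\rho}-1).$$

Hence the point $z_B$ of least norm in the affine hull of $\{P_B\zeta_A:A\in\mathcal A\}$ has $\|z_B\|^2\ge1/(e^{2\rho}-1)$. By minimality, $\langle P_B\zeta_A,z_B\rangle=\|z_B\|^2$ for every $A$. Set
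$$u_A=\zeta_A,\qquad v_B=z_B/\|z_B\|^2 .$$
Since $P_Bv_B=v_B$, we have $\langle u_A,v_B\rangle=1$. Let $H_i$ be the span of all $u_A^{(i)}$ and $v_B^{(i)}$. By Lemma 3.3, $u_A$ vanishes outside $A$ and $v_B$ vanishes on $B$. This is a witness system of cost at most $V(e^{2\rho}-1)$. ∎

**Example 3.5.** For $\theta=0$, let $u_{[n]}$ be the all-ones vector, and let $v_B$ equal $1/h$ outside $B$. This is additive sharing, and its cost is $n/h$.

### 3.3 The Exact Overhead for Thresholds

**Theorem 3.6.** *For the threshold structure,*
$$W=\frac1{ah}\left(\sum_{k=0}^{\min(\theta,\tau)}(n-2k)\sqrt{\frac{\binom\theta k\binom\tau k}{\binom{a-1}k\binom{h-1}k}}\right)^{2}.$$

*Proof sketch.* After symmetrization, every server in $A\setminus B$ contributes $1/|A\setminus B|$ to $\langle u_A,v_B\rangle$. The optimal cost is then determined by the nuclear norm of the matrix with these entries, whose singular values we compute. The full proof is in Appendix A. ∎

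**Corollary 3.7.** *If $g=1$ and $t=a$, then $W=t(n-t+1)$. If $\theta=\tau$, then $W=\big(\frac{n+1}{g+1}\big)^2$. In general,*
$$\max\Big\{\frac{ah}{g^2},\frac{F^2}{(g+2)^2}\Big\}\le W\le\frac{F^2}{g^2}\le\frac{4ah}{g^2}.$$

The corollary is also proved in Appendix A. The formula is symmetric in $\theta$ and $\tau$, so a failed server costs exactly as much accuracy as a colluding one.

### 3.4 Computational and Approximate DP

VDDP requires privacy only against efficient adversaries, and implementations may be slightly biased. Neither relaxation removes the overhead.

**Theorem 3.8.** *Let $\epsilon\le1$, $\delta\le\epsilon/10$, $\beta\le1/(8\epsilon)$ and $N\ge1/\epsilon$. Suppose that a threshold protocol is $(\beta,V)$-accurate. Suppose also that it is $(\epsilon,\delta)$-DP against tests that make $\mathrm{poly}(n)$ arithmetic operations and calls to the protocol's algorithms. Then $V=\Omega(W/\epsilon^2)$.*

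*Proof sketch.* A random coalition completes itself to random sets $A$, resamples its own randomness, and averages the results. This reduces the variance by a factor of order $ah/g^2$. The full proof is in Appendix B. ∎

A curator who uses Laplace noise avoids the factor $\log(1/\delta)$ of the Gaussian mechanism. Under fault tolerance, this advantage can disappear. Call a protocol *oblivious* if each error $\hat y_A-\mathcal Q(x)$ is a function of $R$ alone. This holds for exact linear reconstruction with any data-independent additive noise.

**Proposition 3.9.** *Let $\epsilon\le1$, let $k$ be an integer with $4\le k\le\min\{h/g,\log_2(\epsilon/\delta)\}$, and let $N\ge k/\epsilon$. Every oblivious, $(0,V)$-accurate, $(\epsilon,\delta)$-DP threshold protocol has $V=\Omega(Wk/\epsilon^2)$.*

The proof is in Appendix B. When $\delta\le\epsilon^2/16$ and $h/g\ge\log_2(1/\delta)$, this matches the bound $O(W\log(1/\delta)/\epsilon^2)$ from Theorem 3.4.

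### 3.5 Relationship between Independence and Accuracy

Suppose instead that every nonempty $S\subseteq[n]$ holds a common seed, as in pseudorandom secret-sharing [10]. Each member of $S$ can then simulate the same virtual server. That server is available if $S$ meets $A$ and corrupted if $S$ meets $B$. Theorem 3.4 applies to this access structure on the virtual servers. Let $W_{\rm seed}$ be its optimal cost.

**Proposition 3.10.** $a/g\le W_{\rm seed}\le2\pi a/g$.

The upper bound adapts the adversary solution of Ambainis, Belovs, Regev and de Wolf for gapped group testing [2].

*Proof.* For $p\in(0,1)$, put $\pi_p(S)=p^{|S|}(1-p)^{n-|S|}$ and $\omega(p)=\sqrt{a(1-p)^{g-1}/p}$. Define the $S$-components of the witnesses in $L^2(0,1)$ by
$$u_{A,S}=\mathbf 1[|S\cap A|=1]\sqrt{\frac{\pi_p(S)\,\omega(p)}{ap(1-p)^{a-1}}},\qquad v_{B,S}=\mathbf 1[S\cap B=\emptyset]\sqrt{\frac{\pi_p(S)\,\omega(p)}{(1-p)^\tau}} .$$
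With $j=|A\setminus B|$, both indicators hold with $\pi_p$-probability $jp(1-p)^{\tau+j-1}$. Thus $\langle u_A,v_B\rangle=\int_0^1j(1-p)^{j-1}dp=1$. By log-convexity of $\Gamma$,
$$\|u_A\|^2=\|v_B\|^2=\int_0^1\omega=\sqrt{\pi a}\;\frac{\Gamma(\frac{g+1}2)}{\Gamma(\frac g2+1)}\le\sqrt{2\pi a/g}.$$

For the lower bound, fix $A$ and choose a uniform $\tau$-subset $B$ of $A$. Each $S$ that meets $A$ avoids $B$ with probability at most $g/a$. So for some $B$, the components avoiding $B$ carry at most a $g/a$ fraction of $\|u_A\|^2$. Cauchy–Schwarz gives $1\le(g/a)\|u_A\|^2\|v_B\|^2$. ∎

Shared seeds therefore save a factor $\Theta(h/g)$. For majority thresholds, the overhead falls from $\Theta(n^2)$ to $\Theta(n)$. Clients could supply these seeds inside their shares, but malicious clients could then choose the noise. This is the behaviour that Definition 3.1 excludes.

## 4 Fault-Tolerant VDDLM

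The optimal witnesses of Theorem 3.6 have exponential dimension in general, and the protocol of Theorem 3.4 uses real numbers. We now obtain short shares over a finite field.

### 4.1 Sharing and Reconstruction

Each server is assigned $m$ rows of a public random matrix $G\in\mathbb R^{M\times\ell}$, where $M=nm$. Write $G_A$ for the rows assigned to $A$, and $\mathbf e_1$ for the first unit vector. Let $\mathcal C$ be the span of columns $2,\dots,\ell$, let $\Pi$ be the projection onto $\mathcal C$, and put $o=(I-\Pi)G\mathbf e_1$.

For a scale $K$, fix integer arrays $\hat o$ and $\hat\Pi$ that are entrywise within 1 of $K^2o$ and $K\Pi$.

**Algorithm 1** (Fault-tolerant VDDLM).

1. Client $j$ draws $r,r'$ uniformly from $\{-U,\dots,U\}^M$ and distributes $s_j=x_j\hat o+\hat\Pi r+r'$. It proves that its committed shares have this form, with $x_j\in\{0,1\}$ and $r,r'$ in range.
2. Server $i$ sums the shares of the accepted clients and adds an independent VDDLM sample to each of its $m$ coordinates. It publishes the result $y_i$ and proves it correct.
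3. The verifier takes a set $A$ of $a$ accepted servers and outputs $\hat y_A=\langle u_A,y\rangle/K^2$, where $u_A=G_A(G_A^\top G_A)^{-1}\mathbf e_1$ is padded with zeros.

### 4.2 Parameter Selection

Fix $\eta,\rho,\delta,\beta\in(0,1]$. Let $\lambda^*=\sqrt{\tau h}/(\sqrt{\tau h}+\sqrt{\theta a})$, or $\frac12$ if $\theta=\tau=0$. Set
$$\xi=\frac\eta{20},\qquad m=\Big\lceil\frac{8(n+\kappa+3)}{\xi^3g}\Big\rceil,\qquad k_1=\big\lceil((1-3\xi)\lambda^*+\xi)gm\big\rceil,$$
$$k_2=gm-k_1,\qquad\ell=\tau m+k_1,\qquad b^2=\frac{(1+\xi)^2(\theta m+k_2+1)\,\ell}{(1-\xi)k_1}.$$
The entries of $G$ are i.i.d. $\mathcal N(0,b^{-2})$. A coalition thus has $k_1$ fewer rows than $G$ has columns, and an accepted set has $k_2$ more.

For the discretization, put
$$W'=\Big(1+\frac\eta2\Big)\frac{F^2}{g^2},\qquad K=\Big\lceil\frac{18N\sqrt{W'}M^3}{\delta\beta}\Big\rceil,\qquad U=K\Big\lceil\frac{5M^{3/2}}\delta\Big\rceil .$$
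Run the sampler of Lemma 2.1 with tolerance $\xi$, $\Delta=K^2$, $\mu=\sqrt{2\rho}/K^2$ and $\delta_0=\delta/(2M)$.

### 4.3 Analysis

**Lemma 4.1.** *With probability at least $1-2^{-\kappa}$ over $G$, every $A$ has $\|u_A\|^2\le W'$, and for every $B$ some $v_B\in o+\mathcal C$ vanishes on $B$ and has $\|v_B\|\le1$.*

*Proof sketch.* The optimal squared norms are products and ratios of chi-squared variables. These concentrate well enough for a union bound over all sets. The full proof is in Appendix C. ∎

By Corollary 3.7, this witness system costs at most $(1+\eta/2)\min\{4,(1+2/g)^2\}\,W$. It is therefore asymptotically optimal as $g\to\infty$ and $\eta\to0$.

**Theorem 4.2.** *For every $G$ as in Lemma 4.1, Algorithm 1 is $\delta$-approximately $\rho$-zCDP and $(\beta,V)$-accurate, with*
$$V\le(1+\eta)\frac{F^2}{g^2\rho}\le(1+\eta)\frac{4W}\rho .$$
*Each share consists of $O\big(\frac{n+\kappa}{\eta^3g}\big)$ integers of $O\big(\log\frac{NM}{\rho\delta\beta}\big)$ bits.*

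*Proof sketch.* We round the shifts used in Theorem 3.4. The mask $r'$ hides the rounding errors, and the scale $K^2$ makes their effect on the result small. The full proof is in Appendix C. ∎

Algorithm 1 runs without wrap-around in a prime field of the same asymptotic bit length. It is $\theta$-complete by construction, and the server proves $m$ copies of the VDDLM statement. Hiding commitments and zero-knowledge proofs transfer the privacy guarantee to the full protocol as in [21, Section 3]. Using Laplace in place of Gaussian noise costs a factor 2 in variance.

## 5 Numerical Comparison

In replicated sharing, the secret is split into one additive part per $\tau$-set $B$, held by the servers outside $B$. The best reconstruction averages the available copies of each part, so the cost is $h\sum_B1/|A\setminus B|\ge\binom n\tau$. Table 3 evaluates this expression and ours.

**Table 3.** Variance overhead with Gaussian noise, computed from the formulas.

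| $(n,\theta,\tau)$ | Replicated | Lemma 4.1 ($\eta\to0$) | Optimum $W$ |
|---|---|---|---|
| $(3,1,1)$ | 5 | 9 | 4 |
| $(5,2,2)$ | 19 | 25 | 9 |
| $(9,4,4)$ | 251 | 81 | 25 |
| $(21,10,10)$ | 705,431 | 441 | 121 |
| $(10,3,3)$ | 174.95 | 6.25 | 4.84 |
| $(30,10,10)$ | $>3\cdot10^7$ | 9 | 7.94 |

For very small $n$, the optimal witnesses are preferable. Slack between the thresholds matters greatly: with ten failures and ten colluders, going from 21 to 30 servers divides the optimal variance by more than 15.

## 6 Limitations and Discussion

Our variance bounds concern a set $A$ chosen independently of the noise. Servers that abort after seeing their noise do not affect privacy, because the view already contains every output, but they can bias the result. For the Gaussian protocol, a union bound limits the error of all $A$ simultaneously to $\sqrt{2V\ln(2|\mathcal A|/p)}$ with probability $1-p$. We do not determine the optimal error under such aborts.

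We also leave open the exact overhead under pure DP, and whether polynomial-size shares can avoid the factor 4 when $g=1$. We treat the real linear algebra in the setup and at the verifier as exact. The constants in Section 4.2 are not optimized, and we have not implemented the mechanism.

## 7 Conclusions

The accuracy cost of tolerating rejected servers in VDDP is a span program witness size, which we computed for all thresholds. When the failed and colluding servers together form a fraction bounded below 1, this cost is a constant. A constant overhead is then achievable with short shares and the existing sampling circuit.

## A Details of the Threshold Formula

Fix a server $i$. Let $\Lambda$ be the matrix with rows $A\ni i$, columns $B\not\ni i$ and entries $1/|A\setminus B|$. Up to relabelling, it does not depend on $i$. It has $n_r=|\mathcal A|a/n$ rows and $n_c=|\mathcal B|h/n$ columns. Write $\|\cdot\|_*$ for the sum of singular values.

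**Lemma A.1.** $W=ah\,\|\Lambda\|_*^2/(n_rn_c)$.

*Proof.* Take a singular value decomposition $\Lambda=O_1\Sigma O_2^\top$. Let the $i$-components of $u_A$ and $v_B$ be the corresponding rows of $O_1\Sigma^{1/2}$ and $O_2\Sigma^{1/2}$. Then
$$\langle u_A,v_B\rangle=\sum_{i\in A\setminus B}\frac1{|A\setminus B|}=1 .$$
The squared row norms are the diagonal entries of $(\Lambda\Lambda^\top)^{1/2}$ and $(\Lambda^\top\Lambda)^{1/2}$. Permutations fixing $i$ preserve $\Lambda$ and act transitively on its rows and on its columns. These entries therefore equal $\|\Lambda\|_*/n_r$ and $\|\Lambda\|_*/n_c$. Summing over the $a$ and $h$ nonzero components gives the stated cost.

Conversely, take any witness system and put $X_i[A,B]=\langle u_{A,i},v_{B,i}\rangle$. We symmetrize, as in the automorphism principle of [14]. The average of $X_{\pi i}[\pi A,\pi B]$ over all permutations $\pi$ is the same for every $i\in A\setminus B$, and these averages sum to 1. So each equals $1/|A\setminus B|$. By convexity of the norm and Cauchy–Schwarz,
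$$\|\Lambda\|_*\le\frac1n\sum_i\|X_i\|_*\le\frac1n\sum_i\Big(\sum_A\|u_{A,i}\|^2\sum_B\|v_{B,i}\|^2\Big)^{1/2}\le\frac1n\sqrt{|\mathcal A||\mathcal B|\cdot\text{cost}} .$$
Rearranging proves the lemma. ∎

*Proof of Theorem 3.6.* Put $\nu=n-1$ and $D=[n]\setminus A$. Then $D$ and $B$ range over the $\theta$-subsets and $\tau$-subsets of a $\nu$-set, and $\Lambda[D,B]=1/(g+|D\cap B|)$.

We use the standard decomposition of functions on the $l$-subsets of $[\nu]$ (see [13]). Under permutations, this space splits into pairwise non-isomorphic, absolutely irreducible summands, indexed by $0\le k\le\min(l,\nu-l)$. Summand $k$ has dimension
$$\binom\nu k-\binom\nu{k-1}=\frac{n-2k}n\binom nk$$
and is generated by
$$\chi_k(D)=\prod_{t=1}^k\big(\mathbf 1[2t-1\in D]-\mathbf 1[2t\in D]\big).$$
For two values of $l$, the map $\chi_k\mapsto\chi_k$ extends to an isomorphism between the summands with index $k$.

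Since $\tau\le a-1$ and $\theta\le h-1$, the summands common to $l=\theta$ and $l=\tau$ are those with $k\le\min(\theta,\tau)$. By Schur's lemma, $\Lambda/\sqrt{n_rn_c}$ vanishes on the other summands and has a single singular value on summand $k$:
$$\sigma_k=\frac{\big|\mathbb E\,\Lambda[D,B]\chi_k(D)\chi_k(B)\big|}{\sqrt{\pi_\theta\pi_\tau}} .$$
Here $D,B$ are independent and uniform, $\pi_\theta=\Pr[\chi_k(D)\ne0]$ and $\pi_\tau=\Pr[\chi_k(B)\ne0]$. With $(z)_k$ denoting the falling factorial,
$$\pi_\theta=2^k\frac{(\nu-2k)!}{\nu!}(\theta)_k(a-1)_k,\qquad\pi_\tau=2^k\frac{(\nu-2k)!}{\nu!}(\tau)_k(h-1)_k .$$

Condition on $\chi_k(D)\chi_k(B)\ne0$. Then $|D\cap B|=I+J$, where $I\sim\mathrm{Bin}(k,\frac12)$ counts the pairs on which the sets agree, and $J$ is the independent intersection size on the other $\nu-2k$ points. Moreover, $\chi_k(D)\chi_k(B)=(-1)^{k-I}$. The identity $\sum_i(-1)^i\binom ki\frac1{z+i}=\frac{k!(z-1)!}{(z+k)!}$ gives
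$$\sigma_k=2^{-k}\sqrt{\pi_\theta\pi_\tau}\;k!\;\mathbb E\frac{(g+J-1)!}{(g+J+k)!}.\tag{2}$$

The hypergeometric law of $J$ is
$$\Pr[J=j]=\frac{(\theta-k)!\,(\tau-k)!\,(a-1-k)!\,(h-1-k)!}{(\nu-2k)!\;j!\,(\theta-k-j)!\,(\tau-k-j)!\,(g-1+j)!}.$$
The factor $(g-1+j)!$ cancels in (2). Vandermonde's identity $\sum_j\binom{\theta-k}j\binom a{\tau-k-j}=\binom{n-k}{\tau-k}$ evaluates the remaining sum:
$$\mathbb E\frac{(g+J-1)!}{(g+J+k)!}=\frac{(a-1-k)!\,(h-1-k)!\,(n-k)!}{(\nu-2k)!\;a!\,h!}.$$

Substituting into (2),
$$\sigma_k=\frac{n\,r_k}{ah\binom nk},\qquad\text{where }r_k=\sqrt{\frac{(\theta)_k(\tau)_k}{(a-1)_k(h-1)_k}} .$$
Summing with multiplicities gives $\|\Lambda\|_*/\sqrt{n_rn_c}=\frac1{ah}\sum_k(n-2k)r_k$. Now apply Lemma A.1. ∎

*Proof of Corollary 3.7.* If $g=1$, every $r_k$ equals 1 and $\sum_k(n-2k)=(\theta+1)(\tau+1)=ah$. Hence $W=ah=t(n-t+1)$.

For the other claims, let $w=\sqrt W$ and note that $ah-\theta\tau=ng$. If $\theta\tau=0$, then $w=\sqrt{ah}/g=F/g$, and all claims hold. Otherwise, let primes refer to the parameters $(n-2,\theta-1,\tau-1)$, which have the same $g$. Separating the term $k=0$ gives
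$$\sqrt{ah}\,w=n+\sqrt{\theta\tau}\,w' .$$
We argue by induction, using $\sqrt{ah}\,F=ng+\sqrt{\theta\tau}\,F$ and $a'h'\ge\theta\tau$.

- If $\theta=\tau$, then $aw=n+\theta\frac{n-1}{g+1}=a\frac{n+1}{g+1}$.
- From $w'\le F'/g\le F/g$ we get $w\le F/g$. Also $F\le2\sqrt{ah}$.
- From $w'\ge\sqrt{a'h'}/g$ we get $\sqrt{ah}\,w\ge n+\theta\tau/g=ah/g$.
- From $w'\ge F'/(g+2)$ we get $w\ge F/(g+2)$, provided that $\sqrt{\theta\tau}(F-F')\le2n$. This holds because
$$\sqrt{\theta\tau}\big(\sqrt{ah}-\sqrt{a'h'}\big)\le\tfrac12(ah-a'h')\le n,\qquad\sqrt{\theta\tau}\big(\sqrt{\theta\tau}-\sqrt{\theta'\tau'}\big)\le\theta\tau-\theta'\tau'\le n .\qquad∎$$

## B Details of the Attacks

Choose a nested pair $B\subset A$ uniformly. Given $A$, each $i\in A$ lies outside $B$ with probability $g/a$. By Lemma 3.3,
$$\mathbb E_{B\subset A}\|P_B\zeta_A\|^2\le gV/a .\tag{3}$$

*Proof of Theorem 3.8.* Let $\bar\zeta_B=\mathbb E_{A\supset B}P_B\zeta_A$. Given $B$, each $i\notin B$ lies in $A$ with probability $g/h$, and $(P_B\zeta_A)^{(i)}$ vanishes otherwise. Cauchy–Schwarz in each component gives
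$$\|\bar\zeta_B\|^2\le\frac gh\,\mathbb E_{A\supset B}\|P_B\zeta_A\|^2 .$$
By (3), $\mathbb E_B\|\bar\zeta_B\|^2\le g^2V/(ah)$. This double counting parallels Ambainis's adversary argument [1].

The attacker picks $B$ uniformly. It then repeats the following $n^2$ times: pick a uniform $A\supset B$, recompute the outputs of $B$ with fresh randomness, and evaluate $\hat y_A$. The average $Z$ of the results is within $\beta$ of $\mathcal Q(x)+Z'$, where $Z'$ averages the corresponding values of $\zeta_A$. Given $B$, $s$ and the honest servers' randomness, these values are i.i.d. with mean $\bar\zeta_B$. Hence, for every input,
$$\mathbb EZ'^2\le\frac{g^2V}{ah}+\frac V{n^2}\le\frac{2g^2V}{ah}\le\frac{8V}W .$$

Let $d=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$, so that $\beta\le d/4$. By Markov's inequality, the test $Z>d/2$ separates counts 0 and $d$ with error at most $p=512\epsilon^2V/W$ on each side.

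The test uses only the shares of $B$ and the public outputs. These lie in the view for every target client, so (1) applies and gives $1-p\le e(p+1/10)$. Thus $p>1/6$, and $V>W/(3072\epsilon^2)$. ∎

*Proof of Proposition 3.9.* Let $b=\lfloor h/(gk)\rfloor\ge h/(2gk)$. Choose $B$ and $kb$ disjoint $g$-sets $T$ outside $B$ uniformly. By obliviousness, the estimate $P_B\hat y_{B\cup T}$ equals $\mathcal Q(x)$ plus a centred function of $(R_i)_{i\in T}$. For a fixed choice of sets, the estimates are therefore independent.

By (3), we can fix a choice for which their average variance is at most $gV/a$. Average them in $k$ blocks of size $b$. The block means are independent and have average variance at most $v=gV/(ab)$.

Let $d=\lfloor k/(3\epsilon)\rfloor\ge k/(6\epsilon)$, and suppose that $v\le d^2/(32e)$. By Chebyshev's inequality, the expected number of block means with error at least $d/2$ is at most $k/(8e)$. By the Chernoff bound $\Pr[X\ge t]\le(e\,\mathbb EX/t)^t$, at least half have such an error with probability at most $2^{-k}$.

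A majority vote thus separates counts 0 and $d$ with error at most $2^{-k}$. Since $\delta/\epsilon\le2^{-k}$, inequality (1) gives $1-2^{-k}\le2e^{k/3}2^{-k}$, which is false for $k\ge4$. Therefore
$$V>\frac{ab}{g}\cdot\frac{d^2}{32e}=\Omega\Big(\frac{ah}{g^2}\cdot\frac k{\epsilon^2}\Big)=\Omega\Big(\frac{Wk}{\epsilon^2}\Big).\qquad∎$$

## C Additional Details of Fault-Tolerant VDDLM

*Proof of Lemma 4.1.* We analyze a matrix $G$ with standard Gaussian entries and rescale it at the end. In a standard Gaussian $r\times c$ matrix with $r\ge c$, the squared distance from the first column to the span of the others has law $\chi^2_{r-c+1}$.

**Reconstruction.** The quantity $\|u_A\|^2=\mathbf e_1^\top(G_A^\top G_A)^{-1}\mathbf e_1$ is the reciprocal of this squared distance for $G_A$. Its law is $1/\chi^2_{k_2+1}$.

**Sensitivity.** Let $v_B=Gw$, where $w$ minimizes $\|Gw\|$ subject to $G_Bw=0$ and $w_1=1$. Then $v_B\in o+\mathcal C$, and $v_B$ vanishes on $B$.

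The kernel of $G_B$ is a uniformly random $k_1$-dimensional subspace of $\mathbb R^\ell$. Let $f$ be the projection of $\mathbf e_1$ onto it. Then $\|f\|^2$ has the law of a ratio $\chi^2_{k_1}/\chi^2_\ell$, with dependent numerator and denominator. The feasible vectors are $w=f/\|f\|^2+w'$, where $w'$ lies in the kernel and is orthogonal to $f$.

Take an orthonormal basis of the kernel that starts with $f/\|f\|$. In this basis, the rows outside $B$ form a standard Gaussian $hm\times k_1$ matrix independent of $G_B$. Hence $\|f\|^2\|v_B\|^2$ has law $\chi^2_{hm-k_1+1}=\chi^2_{\theta m+k_2+1}$.

**Union bound.** Put $\lambda=k_1/(gm)$. Since $gm\ge1/\xi$,
$$\lambda\ge(1-3\xi)\lambda^*+\xi,\qquad1-\lambda\ge(1-3\xi)(1-\lambda^*)+\xi .\tag{4}$$
Each chi-squared variable above therefore has at least $\xi gm$ degrees of freedom, and there are at most $4\cdot2^n$ of them. We use the standard bound $\Pr[|\chi^2_k/k-1|>\xi]\le2e^{-k\xi^2/8}$. Except with probability $2^{-\kappa}$, all $A$ and $B$ satisfy
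$$\|u_A\|^2\le\frac1{(1-\xi)(k_2+1)},\qquad\|v_B\|^2\le b^2 .$$

The product of these two bounds is at most $\big(\frac{1+\xi}{1-\xi}\big)^2$ times
$$\Big(1+\frac\tau{\lambda g}\Big)\Big(1+\frac\theta{(1-\lambda)g}\Big)=1+\frac1{g^2}\Big(\frac{\tau h}\lambda+\frac{\theta a}{1-\lambda}\Big)\le\frac{g^2+(\sqrt{\tau h}+\sqrt{\theta a})^2}{(1-3\xi)g^2}=\frac{F^2}{(1-3\xi)g^2}.$$
The inequality uses (4), and the last equality uses $(a-\tau)(h-\theta)=g^2$. For $\xi\le1/20$ we have $\big(\frac{1+\xi}{1-\xi}\big)^2/(1-3\xi)\le1+10\xi$, so the product is at most $W'$. Dividing $G$ by $b$ completes the proof. ∎

*Proof of Theorem 4.2.* Since $G^\top u_A=\mathbf e_1$, we have $u_A\perp\mathcal C$ and $\langle u_A,o\rangle=1$. Write $e\in\mathbb Z^M$ for the servers' noise.

**Privacy.** Fix $j$ and $B$. The vector $c=v_B-o$ lies in $\mathcal C$ and has norm at most 1. Let $\hat c$ and $\hat v$ be $Kc$ and $K^2v_B$, rounded entrywise towards zero, and put $\hat c'=\hat v-\hat o-\hat\Pi\hat c$.

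Compare the run with $x_j=1$ and randomness $(r,r',e)$ to the run with $x_j=0$ and randomness $(r-\hat c,\,r'-\hat c',\,e+\hat v)$. The two sharings differ by $\hat v$, which vanishes on $B$, and the outputs agree. The views are therefore equal, and it suffices to bound the effect of these shifts on the randomness.

We have
$$\|\hat\Pi\hat c-K\Pi\hat c\|_\infty\le\|\hat c\|_1\le K\sqrt M,\qquad\|K\Pi\hat c-K^2c\|_\infty\le K\|\hat c-Kc\|\le K\sqrt M .$$
Hence $\|\hat c'\|_\infty\le2+2K\sqrt M$ and $\|\hat c\|_1+\|\hat c'\|_1\le5KM^{3/2}$. Shifting $(r,r')$ thus changes its law by total variation at most $5KM^{3/2}/(2U+1)\le\delta/2$.

Next, $\|\hat v\|\le K^2$. By Lemma 2.1, shifting coordinate $l$ of $e$ gives a $(\mu^2\hat v_l^2/2,\delta_0)$-close pair. These parameters sum to at most $(\rho,\delta/2)$. The two views are therefore $(\rho,\delta)$-close.

**Bias.** Every valid sharing is entrywise within $1+MU+U\le3MU$ of $K^2x_jo+K\Pi r$. The inner product of the latter with $u_A$ is $K^2x_j$, and the noise is centred. Since $\|u_A\|_1\le\sqrt{W'M}$ and $U\le6KM^{3/2}/\delta$, the bias is at most
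$$\frac{3N\sqrt{W'}M^{3/2}U}{K^2}\le\frac{18N\sqrt{W'}M^3}{\delta K}\le\beta .$$

**Variance.** Let $p=1-\exp(-(1-\xi)\mu)$. Lemma 2.1 gives $\Pr[X_+\ge z+1]\le(1-p)\Pr[X_+\ge z]$ throughout the support. Given $X_-$ and the event $X_+>X_-$, the difference $X_+-X_-$ is therefore dominated by a geometric variable with second moment at most $2/p^2$. By symmetry, $\mathbb E(X_+-X_-)^2\le2/p^2$.

Now $1/p\le1+\frac1{(1-\xi)\mu}$, and $\mu\le\xi$ because $K\ge M\ge\xi^{-3}$. Consequently,
$$V\le\frac{W'}{K^4}\cdot\frac2{\mu^2}\Big(\frac{1+\xi}{1-\xi}\Big)^2\le\Big(1+\frac\eta4\Big)\frac{W'}\rho\le(1+\eta)\frac{F^2}{g^2\rho}.$$

**Size.** Every share and output has magnitude $O\big(NMKU+K^2\rho^{-1/2}\log(M/\delta)\big)$. Since $W'=O(n^2)$, this is polynomial in $NM/(\rho\delta\beta)$. ∎
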